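# Testing normality in any linear model: a necessary and sufficient condition on the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The errors of a linear model are seen only through the residuals, and residuals look more normal than errors. We determine the designs for which normality can nevertheless be tested. Let the responses have any fixed dimension, and let the designs be arbitrary, with leverages $h_1,\dots,h_n$. A test that is consistent against every alternative with a finite moment of some order above two exists if and only if $\sum_j(1-h_j)^k\to\infty$ for each $k$. With $p$ regressors and equal leverages, this means $\log(n-p)/\log n\to1$. Whenever the condition holds, a version of the Fourier–Stein test of Ebner, Henze and Strieder is such a test. For an individual regular alternative, we give an explicit quantity that decides between consistent detection and contiguity, and one affine invariant test that is consistent whenever detection is possible. If all leverages tend to one, we also obtain the exact limit of the optimal power.

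## 1 Introduction

Exact inference in multivariate regression and analysis of variance rests on normally distributed errors, and the usual advice is to check this assumption on the residuals. Each residual, however, is a weighted sum of all the errors, so it tends to look more normal than they do. This effect, known as supernormality, grows with the number of regressors. Our aim is to find out exactly when it defeats every test.

To fix the setting, let
$$X_j=B^\top z_j+\varepsilon_j,\qquad j=1,\dots,n,$$
where $B\in\mathbb R^{p\times d}$ is unknown and the $\varepsilon_j$ are i.i.d. with law $P$ on $\mathbb R^d$. The design matrix with rows $z_j^\top$ is non-random and has rank $p<n$, and its column space contains the constant vector. The dimension $d$ is fixed, but the design may change with $n$ in any way. Let $Q=(q_{ij})$ be the orthogonal projection onto the residual space. Its rank is $m=n-p$, its diagonal entries are $q_j=1-h_j$, and the residuals are $e_i=\sum_jq_{ij}X_j$. We put
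$$\lambda_k=\sum_{j=1}^nq_j^k,\qquad \nu_r=\sum_{i,j=1}^nq_{ij}^r,\qquad \bar q=\max_jq_j .$$
With $\mathcal N_d$ denoting the non-degenerate normal laws, the hypothesis is
$$H_0:\ P\in\mathcal N_d .$$
The *power* of a test at $P$ is the infimum over $B$ of its rejection probability. We write $\beta_n(\alpha,P)$ for the supremum of the power over all tests of $H_0$ of level $\alpha\in(0,1)$, including tests tailored to $P$. We call $P$ *detectable* if $\beta_n(\alpha,P)\to1$ for each $\alpha$.

Let $\mathcal P$ be the class of laws with non-singular covariance matrix and a finite moment of some order greater than two. The problem is affine invariant, so we always take $P\in\mathcal P$ to have mean $0$ and covariance matrix $\mathrm I_d$. The standard normal characteristic function $\psi(t)=\exp(-\|t\|^2/2)$ solves $\nabla\psi(t)+t\psi(t)=0$, the Fourier form of Stein's equation. For i.i.d. samples, Ebner, Henze and Strieder [10] built a test on this equation, together with the measure of non-normality
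$$\Delta_a(P)=\int\|\nabla\psi_P(t)+t\psi(t)\|^2w_a(t)\,dt,\qquad w_a(t)=e^{-a\|t\|^2},\quad a>0,$$
where $\psi_P$ is the characteristic function of $P$. In Section 2 we extend their statistic $T_{n,a}$ to arbitrary designs. Our first result says that the extended test is an omnibus test whenever one exists.

**Theorem 1.1.** *Fix $d\ge1$, $a>0$ and $\alpha\in(0,1)$. For any sequence of designs, the following are equivalent.*

*a) Some sequence of level $\alpha$ tests has power tending to one at each non-normal $P\in\mathcal P$.*

*b) The leverages satisfy*
$$\sum_{j=1}^n(1-h_j)^k\to\infty\quad\text{for each }k\in\mathbb N. \tag{1.1}$$

*c) For all $\delta,K,\zeta>0$, the power of the level $\alpha$ test based on $T_{n,a}$ tends to one uniformly over all $P$ with $\mathbb E\|\varepsilon_1\|^{2+\delta}\le K$ and $\Delta_a(P)\ge\zeta$.*

*If (1.1) fails, then for each $\zeta>0$ there is a non-normal $P$, with a smooth density and moments of all orders, such that $\liminf\beta_n(\alpha,P)\le\alpha+\zeta$.*

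By Jensen's inequality, $\lambda_k\ge n(m/n)^k$, with equality if the leverages are equal. Thus $\log(n-p)/\log n\to1$ suffices for every design, and it is necessary for designs with equal leverages. In particular, $p/n$ may tend to one.

The second result identifies the alternatives that a given design can reveal. Let $\kappa_r$ be the cumulant tensor of order $r$ of $P$. We call $P$ *regular of order $k$* if

- $P$ has a density that is bounded away from zero on some ball,
- $\mathbb E\|\varepsilon_1\|^{2k}<\infty$, and $k$ is the smallest even integer $\ge4$ with $\kappa_k\ne0$.

Every non-normal law with moments of all orders has such a $k$. Otherwise $\varepsilon_1-\varepsilon_2$ would be normal, and then so would $\varepsilon_1$, by Cramér's decomposition theorem. For regular $P$, put
$$\tau_n^2=\sum_{r=3}^k\frac{\|\kappa_r\|^2}{r!}\sum_{i,j=1}^nq_{ij}^r .$$

**Theorem 1.2.** *Let $P$ be regular of order $k$, and let the designs be arbitrary.*

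*a) If $\tau_n\to\infty$, the combined test of Section 2, which does not depend on $P$, has power tending to one at $P$.*

*b) If $\tau_n$ is bounded, the law of the residuals under $P$ is contiguous to their law under $\mathrm N_d(0,\mathrm I_d)$, and $\lim_{\alpha\to0}\limsup_n\beta_n(\alpha,P)=0$.*

*c) If $\bar q\to0$ and $\tau_n\to\tau<\infty$, then $\beta_n(\alpha,P)\to\Phi\big(\tau-\Phi^{-1}(1-\alpha)\big)$, where $\Phi$ is the standard normal distribution function.*

*These statements also hold along subsequences. Hence $P$ is detectable if and only if $\tau_n\to\infty$.*

The examination of residuals has a long history. Anscombe [1] normalized their third and fourth powers by means of $\nu_3$ and $\nu_4$; see also [18]. Supernormality is discussed in [23, 24]. For fixed $p$, tests based on residuals are justified in [20], and in [14] for multivariate models and empirical characteristic functions. The residual empirical process for growing $p=o(n)$ is studied in [7, 17, 21]. For $p$ proportional to $n$, see [2] for limit theorems on powers of residuals and [11] for deconvolution under random designs. For the i.i.d. case, see the survey [9] and the recent paper [8]. All these works analyze particular procedures under sufficient conditions. We know of no earlier characterization of the designs for which some test succeeds.

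Several of our tools are borrowed. Lemma 4.3 is a cumulant expansion in the style of Barbour [4]. The passage from a Stein bound to an entropy bound by Gaussian smoothing follows ideas of [12, 15]. An earlier entropy bound for projections of i.i.d. vectors, which does not exploit vanishing cumulants, is due to Bubeck and Ganguly [5]. Splitting off a smooth component is used as in [3], and the role of vanishing contractions is familiar from [19].

Section 2 introduces the test statistics, and Section 3 proves their consistency. Section 4 bounds the power of arbitrary tests. Section 5 gives examples and shows that the exponents in our moment conditions cannot be lowered. Section 6 concludes. The longer proofs are in Appendix A.

For tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. We often use the fact that a contraction of one tensor with another has norm at most the product of their norms. The total variation distance is $d_{\rm TV}$. The letter $Z$ denotes a standard normal vector of the appropriate dimension, independent of everything else. Constants $C$ may change from line to line, but they never depend on $n$.

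## 2 Basic properties of the test statistics

Write $Q=U^\top U$, where $U$ is an $m\times n$ matrix with orthonormal rows and with columns $u_1,\dots,u_n$. Then $u_i^\top u_j=q_{ij}$ and $\sum_ju_ju_j^\top=\mathrm I_m$. The residuals carry the same information as
$$W=\sum_ju_jX_j^\top=\sum_ju_j\varepsilon_j^\top\in\mathbb R^{m\times d},$$
and $e_j=W^\top u_j$. We denote the law of $W$ by $\mu_n$. For standard normal errors, it is the standard normal law $\gamma_n$ on $\mathbb R^{m\times d}$.

Put $U_r=\sum_ju_j^{\otimes r}$, so that $\|U_r\|^2=\nu_r$. Up to the order of the indices, the cumulant tensor of order $r$ of $W$ is $\mathcal K_r=U_r\otimes\kappa_r$. Hence $\|\mathcal K_r\|^2=\|\kappa_r\|^2\nu_r$. From $q_{ij}^2\le q_iq_j$ and $\sum_jq_{ij}^2=q_i$, we get $\nu_2=m$ and
$$\lambda_k\le\nu_k,\qquad \nu_r\le\bar q^{\,r-k}\nu_k\qquad(k\text{ even},\ r\ge k). \tag{2.1}$$

Now view $U_r$ as a matrix with $s$ row indices and $r-s$ column indices, where $0<s<r$. It equals $A_sA_{r-s}^\top$, where $A_s$ has columns $u_j^{\otimes s}$. By Schur's inequality for entrywise products, $A_s^\top A_s=(q_{ij}^s)$ has operator norm at most $\bar q^{\,s-1}$. Therefore
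$$\|U_r\|_{\rm op}\le\bar q^{\,(r-2)/2}. \tag{2.2}$$

Let $S_n=m^{-1}\sum_je_je_j^\top$. For $q_i>0$, define the studentized residuals and their weights by
$$Y_i=\frac{S_n^{-1/2}e_i}{\sqrt{q_i}},\qquad c_{ij}=\frac{q_{ij}}{\sqrt{q_i}},\qquad \omega_{r,i}=\sum_{j=1}^nc_{ij}^r\quad(r\ge2).$$
Then $\omega_{2,i}=1$ and $|\omega_{r,i}|\le1$. The cumulant tensor of order $r$ of $e_i/\sqrt{q_i}$ is $\omega_{r,i}\kappa_r$.

Number the observations so that $q_1\ge q_2\ge\dots$, and let $N$ be the largest maximizer of $\log j/(1+\log(1/q_j))$ among all $j$ with $q_j>0$. The first statistic uses the $N$ observations of smallest leverage:
$$T_{n,a}=N\sum_{r\ge2}2^{-r}\int\|\nabla Z_r(t)\|^2w_a(t)\,dt,\qquad Z_r(t)=\frac1N\sum_{j=1}^N\omega_{r,j}\big(e^{\mathrm it^\top Y_j}-\psi(t)\big).$$
The weights prevent the odd cumulants of different residuals from cancelling.

For the second family of statistics, define the Hermite polynomials by $\sum_r\mathrm{He}_r(x;\sigma^2)s^r/r!=\exp(sx-\sigma^2s^2/2)$. For $r\ge3$, put
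$$\Pi_r(v)=\sum_{j=1}^n\mathrm{He}_r\big(v^\top e_j;\,q_j\,v^\top S_nv\big),\qquad b_{n,r}=\max_{v^\top S_nv=1}|\Pi_r(v)| .$$
The function $\Pi_r$ is a homogeneous polynomial of degree $r$ in $v\in\mathbb R^d$. For $r=3,4$, this combines statistics of Anscombe's type with the maximization over directions of [16].

**Theorem 2.1.** *Let $m>d$. The statistics $T_{n,a}$ and $b_{n,r}$ are affine invariant, and their null distributions depend only on the design. Moreover,*
$$T_{n,a}=\frac1N\sum_{i,j=1}^N\Big(\sum_{r\ge2}2^{-r}\omega_{r,i}\omega_{r,j}\Big)k_a(Y_i,Y_j),$$
*where*
$$k_a(x,y)=\Big(\frac\pi a\Big)^{d/2}x^\top y\,e^{-\|x-y\|^2/(4a)}-\ell_a(x)-\ell_a(y)+\Big(\frac{\pi}{a+1}\Big)^{d/2}\frac d{2a+2},$$
$$\ell_a(x)=\Big(\frac{2\pi}{2a+1}\Big)^{d/2}\frac{\|x\|^2}{2a+1}\,e^{-\|x\|^2/(4a+2)} .$$

*Proof.* Expand the squared norm and evaluate the Gaussian integrals, as in Theorem 2.1 of [10]. The residuals do not depend on $B$. An affine transformation of the responses multiplies all $Y_j$ by the same orthogonal matrix, and it only reparametrizes the maximum in $b_{n,r}$. ∎

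Exact critical values can thus be simulated. The test based on $T_{n,a}$ rejects if $T_{n,a}$ exceeds its $(1-\alpha)$-quantile under $H_0$. The *combined test* rejects if $T_{n,a}$ exceeds its $(1-\alpha/2)$-quantile, or if some $b_{n,r}$ with $3\le r\le n$ exceeds its $(1-2^{1-r}\alpha)$-quantile. By convention, both tests accept if $m\le d$, and both reject if $m>d$ and $S_n$ is singular. They have level $\alpha$ for every $n$ and every design.

The following elementary lemma will be used twice.

**Lemma 2.2.** *Let $\xi_1,\dots,\xi_n$ be independent and $C_0\ge1$. Suppose that $\mathbb Ef_{j,s}(\xi_j)=0$ and $\mathbb Ef_{j,s}(\xi_j)^2\le C_0$ for $1\le s\le l$, and put $f_{j,0}=1$. For $\mathbf j\in\{1,\dots,n\}^l$, let $s_j(\mathbf j)$ be the number of occurrences of $j$ in $\mathbf j$. Then, for real numbers $x_{\mathbf j}$,*
$$\mathbb E\Big(\sum_{\mathbf j}x_{\mathbf j}\prod_{j}f_{j,s_j(\mathbf j)}(\xi_j)\Big)^2\le(lC_0)^l\sum_{\mathbf j}x_{\mathbf j}^2 .$$

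*Proof.* Two products are orthogonal unless their tuples have the same set of entries, and at most $l^l$ tuples share a given set. ∎

## 3 Behavior of the test statistics under alternatives

**Theorem 3.1.** *Condition (1.1) implies statement c) of Theorem 1.1.*

The proof is given in Appendix A.1. The difficulty is that each residual may be asymptotically normal, while the cumulant that reveals the alternative may have arbitrarily high order or fail to exist.

**Theorem 3.2.** *Let $r\ge3$ and $\mathbb E\|\varepsilon_1\|^{2r}<\infty$, and suppose that $\|\kappa_b\|^2\nu_b$ is bounded for $3\le b<r$. Then $S_n-\mathrm I_d=O_{\mathbb P}(m^{-1/2})$ and, for each unit vector $v$,*
$$\Pi_r(v)=\langle\kappa_r,v^{\otimes r}\rangle\,\nu_r+O_{\mathbb P}(\sqrt{\nu_r}).$$

*Proof.* Put $\xi_j=v^\top\varepsilon_j$, $\kappa_b(v)=\langle\kappa_b,v^{\otimes b}\rangle$, $w=Wv$ and $\hat\sigma^2=v^\top S_nv=\|w\|^2/m$. We work with formal power series in $z\in\mathbb R^m$ up to degree $r$. Define random symmetric tensors $G_l$ by
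$$\sum_l\frac{\langle G_l,z^{\otimes l}\rangle}{l!}=\exp\Big(z^\top w-\sum_{b\ge2}\frac{\kappa_b(v)}{b!}\langle U_b,z^{\otimes b}\rangle\Big)=\prod_j\sum_s f_s(\xi_j)\frac{(u_j^\top z)^s}{s!}. \tag{3.1}$$
Here $f_s$ is the Appell polynomial of degree $s$ of $\xi_1$, which is centred for $s\ge1$. For a non-random tensor $A$, we have $\sum_{\mathbf j}\langle A,u_{j_1}\otimes\dots\otimes u_{j_l}\rangle^2=\|A\|^2$. Lemma 2.2 therefore gives
$$\mathbb E\langle A,G_l\rangle^2\le C\|A\|^2,\qquad l\le r. \tag{3.2}$$
In particular, $\hat\sigma^2-1=\langle \mathrm I_m,G_2\rangle/m=O_{\mathbb P}(m^{-1/2})$. Since $v$ is arbitrary, the first assertion follows.

We have $\Pi_r(v)=\langle U_r,\widehat G_r\rangle$, where $\widehat G_r$ is defined like $G_r$ from the series $\exp(z^\top w-\hat\sigma^2\|z\|^2/2)$. This series is the product of (3.1) and
$$\exp\Big(\frac{1-\hat\sigma^2}2\|z\|^2+\sum_{b\ge3}\frac{\kappa_b(v)}{b!}\langle U_b,z^{\otimes b}\rangle\Big).$$
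Consequently, $\Pi_r(v)-\kappa_r(v)\nu_r$ is a fixed linear combination of terms
$$(1-\hat\sigma^2)^s\Big\langle U_r,\ \mathrm I_m^{\otimes s}\otimes\bigotimes_i\kappa_{b_i}(v)U_{b_i}\otimes G_l\Big\rangle, \tag{3.3}$$
where $2s+\sum_ib_i+l=r$ and $3\le b_i<r$. By (3.2), each such term is
$$O_{\mathbb P}(m^{-s/2})\cdot O_{\mathbb P}\Big(\sqrt{\nu_r}\,m^{s/2}\prod_i\|\kappa_{b_i}\|\sqrt{\nu_{b_i}}\Big)=O_{\mathbb P}(\sqrt{\nu_r}).\qquad∎$$

*Proof of Theorem 1.2 a).* Given any subsequence, let $r\in\{3,\dots,k\}$ be the smallest order for which $\|\kappa_r\|^2\nu_r$ is unbounded along it. Pass to a further subsequence with $\nu_r\to\infty$. Then $m\to\infty$ by (2.1), and so $S_n\to\mathrm I_d$ in probability.

The maximum of $|\Pi_r|$ on the unit sphere is at most a constant times its maximum on a fixed finite subset of the sphere. Applied to normal errors, Theorem 3.2 thus shows that the critical value of $b_{n,r}$ is $O(\sqrt{\nu_r})$. Under $P$, choose a unit vector $v$ with $\kappa_r(v)\neq0$. Then $b_{n,r}\ge(|\kappa_r(v)|+o_{\mathbb P}(1))\nu_r$, and the power tends to one. ∎

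## 4 Bounds for the power of arbitrary tests

We start with a standard reduction to the residuals.

**Lemma 4.1.** *$\beta_n(\alpha,P)$ is at most the power of the level $\alpha$ Neyman–Pearson test of $\gamma_n$ against $\mu_n$.*

*Proof.* In orthonormal coordinates adapted to the design, the data are $(\Theta+W',W)$. Here $\Theta\in\mathbb R^{p\times d}$ is a free parameter, and $W'$ is a function of the errors. Take $\Theta=sZ$, and let $s\to\infty$ with $n$ fixed. For any error law, the total variation distance between $(sZ+W',W)$ and $(sZ,W)$ tends to zero. Given a test $\phi$, the test $w\mapsto\mathbb E\phi(sZ,w)$ therefore has, up to $o(1)$, no larger size and no smaller power. Finally, the Neyman–Pearson power is continuous in $\alpha\in(0,1)$. ∎

**Lemma 4.2.** *Let $g$ be a measurable map between Euclidean spaces with at most linear growth, and put $\bar g(x)=\mathbb Eg(x+\sqrt\eta Z)$. Then*
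$$\sup_{\|y\|\le R}\|\nabla^l\bar g(x+y)\|\le C\big(\mathbb E\|g(x+\sqrt\eta Z)\|^2\big)^{1/2},$$
*where $C$ depends only on $l$, $\eta$ and $R$.*

*Proof.* Bessel's inequality for the Hermite expansion of $g(x+\sqrt\eta\,\cdot)$ gives the bound at $y=0$, with constant $\sqrt{l!}\,\eta^{-l/2}$. The function $\bar g$ is entire, and its Taylor series yields the assertion with $C=\sum_sR^s\sqrt{(l+s)!}\,\eta^{-(l+s)/2}/s!<\infty$. ∎

*Proof of Theorem 1.1.* Theorem 3.1 shows that b) implies c). Since $\Delta_a(P)>0$ for non-normal $P$, c) implies a). It remains to prove the last assertion, which also shows that a) implies b).

Suppose that $\lambda_k$ is bounded along a subsequence for some $k\ge2$. Let $G=\mathrm N_d(0,\mathrm I_d/2)$. Choose $f\ne0$ in $L^2(G)$ with $|f|\le1$ that is orthogonal to all polynomials of degree less than $2k$. For $0<\theta<1$, the law $P=((1+\theta f)G)*G$ is standardized and non-normal, and it has a smooth density and moments of all orders.

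Let $0\le h\le1$. With $\eta=1/2$, we have $\mathbb Eh(W)=\mathbb E\bar h(\sum_ju_j\xi_j^\top)$, where the $\xi_j$ have law $(1+\theta f)G$. Replace them one at a time by vectors with law $G$. In the $j$th step, the Taylor polynomial of degree $2k-1$ contributes nothing. By Lemma 4.2, the expectation changes by at most $C\theta q_j^k$. Hence $d_{\rm TV}(\mu_n,\gamma_n)\le C\theta\lambda_k$. Choose $\theta$ small and apply Lemma 4.1. ∎

Part b) of Theorem 1.2 needs more, since there $P$ is given and its cumulants of low order need not vanish. We first treat laws with a Gaussian component.

Let $0<\eta<1$, and let $\xi_1,\dots,\xi_n$ be i.i.d. centred vectors with $\|\xi_j\|\le R$ and covariance matrix $(1-\eta)\mathrm I_d$. Put $V=\sum_ju_j\xi_j^\top$. Let $P'$ be the law of $\xi_1+\sqrt\eta Z$. Under $P'$, the matrix $W$ has the law $\mu_n'$ of $V+\sqrt\eta Z$. In the next two statements, $\mathcal K_r$ refers to $P'$; for $r\ge3$ it is also the cumulant tensor of $V$.

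**Lemma 4.3.** *For $L\ge4$ and each smooth vector field $g$ on $\mathbb R^{m\times d}$,*
$$\Big|\mathbb E\big[\langle V,g(V)\rangle-(1-\eta)\operatorname{div}g(V)\big]-\sum_{r=3}^{L-1}\frac{\mathbb E\langle\mathcal K_r,\nabla^{r-1}g(V)\rangle}{(r-1)!}\Big|\le C\lambda_{L/2}\,\mathbb E\sup_{\|y\|\le2R}\|\nabla^{L-1}g(V+y)\| .$$

*Proof.* Compare coefficients in $\nabla\varphi=\varphi\,\nabla\log\varphi$, where $\varphi$ is the characteristic function of $\xi_1$. For polynomial vector fields $f$ on $\mathbb R^d$ of degree at most $L-2$, this gives
$$\mathbb E\big[\langle\xi_1,f(\xi_1)\rangle-(1-\eta)\operatorname{div}f(\xi_1)\big]=\sum_{r=3}^{L-1}\frac{\mathbb E\langle\kappa_r,\nabla^{r-1}f(\xi_1)\rangle}{(r-1)!}.$$
By Taylor's formula, the identity holds for smooth $f$ with an error of at most $C\sup_{\|x\|\le R}\|\nabla^{L-1}f(x)\|$. Apply it, conditionally on all $\xi_i$ with $i\neq j$, to
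$$f(x)=g\big(V+u_j(x-\xi_j)^\top\big)^\top u_j .$$
The derivative of order $L-1$ carries the factor $\|u_j\|^L=q_j^{L/2}$. Now sum over $j$. ∎

**Theorem 4.4.** *For each $k\ge2$, the relative entropy satisfies*
$$\mathrm{KL}(\mu_n'\,\|\,\gamma_n)^{1/2}\le C\Big(\sum_{r=3}^{2k-1}\|\mathcal K_r\|+\lambda_k\Big),$$
*where $C$ does not depend on the design.*

*Proof.* Let $g=\nabla\log(d\mu_n'/d\gamma_n)$, and put $J=\mathbb E\|g(W)\|^2$ with $W=V+\sqrt\eta Z$. Since $V$ is bounded, $g$ has a bounded derivative, and $J<\infty$. Integrating by parts, first in $W$ and then in $Z$, we obtain
$$J=\mathbb E\big[\langle W,g(W)\rangle-\operatorname{div}g(W)\big]=\mathbb E\big[\langle V,\bar g(V)\rangle-(1-\eta)\operatorname{div}\bar g(V)\big].$$
Lemma 4.3 with $L=2k$ and Lemma 4.2 give
$$J\le C\Big(\sum_{r=3}^{2k-1}\|\mathcal K_r\|+\lambda_k\Big)\sqrt J .$$
The Gaussian logarithmic Sobolev inequality [13] states that $\mathrm{KL}(\mu_n'\|\gamma_n)\le J/2$. ∎

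Now let $P$ be regular of order $k$. Since $P$ has a density, its vector of moments of orders $1,\dots,2k$ is an interior point of the convex hull of the moment vectors of point masses. Lower the second cumulant by $\eta\mathrm I_d$ and keep the other cumulants. For small $\eta$, the resulting moment vector is still in that hull, so it belongs to a finitely supported vector $\xi_1$. We thus obtain a law $P'$ as above whose moments agree with those of $P$ up to order $2k$. From now on, $P'$ is this law.

For $\rho>0$, let $\mu_n^\rho$ be the law of $W$ when the errors are independent, with law $P'$ if $q_j<\rho$ and law $P$ otherwise.

**Theorem 4.5.** *For each $K>0$, $d_{\rm TV}(\mu_n,\mu_n^\rho)\to0$ as $\rho\to0$, uniformly over all $n$ and all designs with $\lambda_k\le K$.*

The proof is given in Appendix A.2.

*Proof of Theorem 1.2 b).* Since $\kappa_k\ne0$, the sequence $\nu_k$ is bounded, say by $K$. By (2.1), $\lambda_k\le K$ and $\nu_r\le K$ for $r\ge k$. Theorem 4.4 then shows that $\mathrm{KL}(\mu_n'\|\gamma_n)$ is bounded.

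Let $\gamma_n(A_n)\to0$. The inequality
$$\mu_n'(A_n)\log\frac1{\gamma_n(A_n)}\le\mathrm{KL}(\mu_n'\|\gamma_n)+\log2$$
gives $\mu_n'(A_n)\to0$. The product laws of the errors behind $\mu_n^\rho$ and $\mu_n'$ differ in at most $K\rho^{-k}$ factors, and $P\ll P'$. Hence $\mu_n^\rho(A_n)\to0$ for each fixed $\rho$. Theorem 4.5 now yields $\mu_n(A_n)\to0$, which is contiguity. The statement on $\beta_n$ follows from Lemma 4.1. ∎

If $\bar q\to0$, the likelihood ratio can be identified. For a polynomial $f$ on $\mathbb R^{m\times d}$, define the polynomial $f^*$ by $f^*\phi_n=f(-\nabla)\phi_n$, where $\phi_n$ is the density of $\gamma_n$. Put
$$\pi_r(x)=\frac{\langle\mathcal K_r,x^{\otimes r}\rangle}{r!},\qquad \pi=\sum_{r=3}^k\pi_r .$$
Then $\mathbb E\pi^*(Z)^2=\tau_n^2$.

**Theorem 4.6.** *If $\bar q\to0$ and $\tau_n\to\tau<\infty$, then, under $\gamma_n$,*
$$\pi^*\xrightarrow{\mathcal D}\mathrm N(0,\tau^2),\qquad \frac{d\mu_n}{d\gamma_n}=\exp\Big(\pi^*-\frac{\tau^2}2\Big)+o_{\mathbb P}(1).$$

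The proof is given in Appendix A.3.

*Proof of Theorem 1.2 c).* The upper bound follows from Theorem 4.6 and Lemma 4.1. For the lower bound we may assume $\tau>0$. Then $m\to\infty$, because $\nu_r\le\bar qm$ for $r\ge3$.

Under $H_0$, the matrix $WS_n^{-1/2}/\sqrt m$ is uniformly distributed on a Stiefel manifold, whatever the covariance matrix; see, e.g., [22]. Rejecting for large values of $\pi^*(WS_n^{-1/2})$ therefore gives a test of level $\alpha$. By Le Cam's third lemma, it suffices to show that this statistic equals $\pi^*(W)+o_{\mathbb P}(1)$ under $\gamma_n$.

Each $\kappa_r$ is a finite linear combination of tensors $v^{\otimes r}$ with $\|v\|=1$. So it is enough to prove, for the orders $r\le k$ with $\kappa_r\ne0$, that
$$\Pi_r(S_n^{-1/2}v)=\sum_j\mathrm{He}_r(v^\top e_j;q_j)+o_{\mathbb P}(1).$$
By Theorem 3.2, the coefficients of $\Pi_r$ are $O_{\mathbb P}(1)$ and $S_n\to\mathrm I_d$ in probability. The left side is thus $\Pi_r(v)+o_{\mathbb P}(1)$. The difference between $\Pi_r(v)$ and the sum on the right consists of the terms (3.3) with $s\ge1$ and no factors $U_{b_i}$. By (2.2), the contraction of $U_r$ with $\mathrm I_m^{\otimes s}$ has norm at most $\bar q^{1/2}m^{s/2}$. By (3.2), these terms are $o_{\mathbb P}(1)$. ∎

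## 5 Examples

**Balanced layouts.** Suppose that the rows of $Q$ are permutations of each other, as in balanced analysis of variance. Then $N=n$, and the weights $\omega_{r,i}$ do not depend on $i$. Hence $T_{n,a}$ is a positive multiple of the statistic of [10], computed from the residuals. With critical values taken from the design, that test is therefore consistent against all non-normal laws in $\mathcal P$ if $\log(n-p)/\log n\to1$. Otherwise no test is.

In the remaining examples, $d=1$.

**One contrast per block.** Take $m$ blocks of even size $b$. Suppose that each block leaves one residual contrast, with coefficients $\pm b^{-1/2}$. Examples are matched pairs and the highest interaction of a two-level factorial. Then $\nu_r=0$ for odd $r$, and $\nu_r=mb^{2-r}$ for even $r$. Skewness is invisible, yet every non-normal law in $\mathcal P$ is detectable if $\log b=o(\log m)$. A regular law of order $k$ is detectable if and only if $m/n^{1-1/(k-1)}\to\infty$.

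**Gaussian regressors.** Let the design consist of an intercept and independent standard normal entries, drawn independently of the errors, and let $m\to\infty$. Then $Q$ is a uniformly distributed projection of rank $m$ in the orthogonal complement of the constant vector. The moments of the beta distribution give
$$\lambda_r=(1+o_{\mathbb P}(1))\,n(m/n)^r,\qquad \sum_{i\ne j}q_{ij}^4=O_{\mathbb P}(m^2/n^2).$$
By the Cauchy–Schwarz inequality, $\sum_{i\ne j}|q_{ij}|^3=O_{\mathbb P}(\sqrt{\lambda_3})$. Let $r\ge3$ be the first order at which a regular law has a nonzero cumulant. In probability with respect to the design, this law is detectable if and only if
$$(n-p)/n^{1-1/r}\to\infty .$$
Exponential errors thus require more than the order of $n^{2/3}$ residual degrees of freedom. For uniform, logistic and Laplace errors, the threshold is $n^{3/4}$. For Laplace errors and $n-p\sim cn^{3/4}$, Theorem 1.2 c) applies with $\tau^2=3c^4/8$.

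**The exponent $2k$ in Theorem 1.2.** In the previous design, let $m\sim n^{3/4}$, and take Student errors with $f\in(4,8)$ degrees of freedom. Then $k=4$, and $\tau_n$ is bounded in probability. The largest error in absolute value has order $n^{1/f}$. It contributes a term of order $n^{1/f-1/8}$ to its own studentized residual, while the other errors contribute $O_{\mathbb P}(1)$. Under $H_0$, all studentized residuals are $O_{\mathbb P}(\sqrt{\log n})$, uniformly. The alternative is therefore detectable, so no moment of order below $8$ suffices when $k=4$.

**The exponent $2$ in Theorem 1.1.** Let the vectors $u_j$ be
$$\pm\tfrac12v_1,\dots,\pm\tfrac12v_m\qquad\text{and}\qquad\pm\sqrt{m/(4L)}\,y_1,\dots,\pm\sqrt{m/(4L)}\,y_L .$$
Here $(v_i)$ is an orthonormal basis of $\mathbb R^m$, and $(y_l)$ is a union of orthonormal bases that becomes equidistributed on the sphere as $L\to\infty$. Since $\sum_ju_ju_j^\top=\mathrm I_m$ and $\sum_ju_j=0$, these vectors define a design. Condition (1.1) holds as $m\to\infty$, whatever $L$ is.

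Let the errors be symmetric stable of index $f<2$. For fixed $m$ and $L\to\infty$, the characteristic function of $L^{1/2-1/f}W$ converges, with an integrable majorant, to that of an isotropic stable law. The laws therefore converge in total variation. The limit is a scale mixture of null distributions of $W$. If $L$ grows fast enough with $m$, the argument of Lemma 4.1 shows that no test has asymptotic power above its level.

## 6 Summary and outlook

Whether normality of regression errors can be tested is decided by the leverages alone, through condition (1.1). Under this condition, a statistic based on the Fourier form of Stein's equation is uniformly consistent. For an individual regular alternative, $\sum_{i,j}q_{ij}^r$ acts as the effective sample size for the cumulant of order $r$. A single test, valid at every sample size, detects each such alternative that can be detected at all.

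Some questions remain open. We do not know whether absolute continuity alone can replace the local lower bound on the density in Theorem 1.2. For laws with fewer than $2k$ moments, a criterion for detectability must also account for outliers, as the Student example shows. The finite-sample power of the tests has not been studied here. Finally, it would be of interest to let the dimension of the responses grow together with the number of regressors.

## Appendix A Proofs

### A.1 Proof of Theorem 3.1

Let $\Lambda=\log N/(1+\log(1/q_N))$ and $M=Nq_N\le m$. Since $\lambda_{2k}\le(\max_jjq_j^k)^2\sum_jj^{-2}$, condition (1.1) gives $\max_jjq_j^k\ge e^k$ for large $n$, that is, $\Lambda\ge k$. Hence $\Lambda\to\infty$. From $N\ge e^\Lambda$ and $q_N=eN^{-1/\Lambda}$, we conclude that
$$M\to\infty,\qquad q_N\ge M^{-o(1)} . \tag{A.1}$$
We call a non-random sequence *small* if it is $O(M^{-c})$ for some $c>0$.

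Put $R_i=e_i/\sqrt{q_i}=\sum_jc_{ij}\varepsilon_j$ for $i\le N$. The matrix $(c_{ij})_{i\le N,\,j\le n}$ has rows of unit length and operator norm at most $q_N^{-1/2}$. Thus, as a function of the errors, $F=N^{-1}\sum_{i\le N}\omega_{r,i}f(R_i)$ satisfies
$$\|\nabla F\|^2\le\frac1{MN}\sum_{i\le N}\|\nabla f(R_i)\|^2 . \tag{A.2}$$

*Step 1: the critical values.* Let the errors be standard normal. If $Y_i$ is replaced by $R_i$, then $\nabla Z_r(t)$ has mean zero. By (A.2) and the Gaussian Poincaré inequality, its second moment is then at most $C(1+\|t\|^2)/M$, uniformly in $r$. The replacement changes $\nabla Z_r(t)$ by at most
$$\|S_n^{-1/2}-\mathrm I_d\|\,\frac1N\sum_{i\le N}\|R_i\|(1+\|t\|\|R_i\|)=(1+\|t\|)\,O_{\mathbb P}(m^{-1/2}).$$
The critical value of $T_{n,a}/N$ is therefore $O(1/M)$.

Suppose now that the theorem is false. We may take $\delta\le1$. Along a subsequence, there are laws $P_n$ in the given class under which the test accepts with probability bounded away from zero. We may assume that $P_n$ converges weakly to a law $P$. By uniform integrability, $P$ is standardized and $\Delta_a(P)\ge\zeta$. Choose a unit vector $v$ such that $v^\top\varepsilon_1$ is not normal under $P$.

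From now on the errors have law $P_n$. Put $\xi_j=v^\top\varepsilon_j$, $\rho_i=v^\top R_i$ and
$$F_r(s)=\frac1N\sum_{i\le N}\omega_{r,i}\big(e^{\mathrm is\rho_i}-e^{-s^2/2}\big),\qquad g_r(s)=\mathbb EF_r(s),\qquad |s|\le1 .$$

*Step 2: concentration.* We have
$$S_n-\mathrm I_d=\frac1m\sum_jq_j(\varepsilon_j\varepsilon_j^\top-\mathrm I_d)+\frac1m\sum_{i\ne j}q_{ij}\varepsilon_i\varepsilon_j^\top .$$
By the von Bahr–Esseen inequality, the absolute moment of order $1+\delta/2$ of the first term is $O(m^{-\delta/2})$. The second term has second moment $O(1/m)$. Hence $\mathbb E\|S_n-\mathrm I_d\|$ is small.

Next, truncate the $\xi_j$ at a level $L\ge1$ and recentre them. This changes $F_r(s)$ by at most $CL^{-\delta/2}$ in mean. As a function of $(\xi_j)$, the quantity $F_r(s)$ has squared gradient at most $1/M$, by (A.2). Its second derivative in $\xi_j$ is bounded by $x_j=N^{-1}\sum_{i\le N}c_{ij}^2$. Since $x_j\le1/M$ and $\sum_jx_j=1$, we have $\sum_jx_j^2\le1/M$. By Taylor's formula and the Efron–Stein inequality, the truncated version has variance at most $CL^4/M$. With $L=M^{1/8}$, it follows that
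$$\sup_{|s|\le1}\mathbb E|F_r(s)-g_r(s)|\quad\text{is small.} \tag{A.3}$$

*Step 3: what acceptance implies.* With probability bounded away from zero, three things hold simultaneously: the test accepts, $\|S_n-\mathrm I_d\|$ is below a small sequence, and $N^{-1}\sum_{i\le N}\|Y_i\|^2\le C$.

Fix $r\ge2$. On this event, $\nabla Z_r$ is bounded and Lipschitz with constants independent of $n$, and $\int\|\nabla Z_r\|^2w_a\le C/M$ by Step 1. Hence $\|\nabla Z_r(t)\|^{d+2}\le C/M$ for $\|t\|\le2$. Since $Z_r(0)=0$, we get $|Z_r(t)|\le CM^{-1/(d+2)}$ on that ball. Moreover,
$$|F_r(s)-Z_r(sS_n^{1/2}v)|\le\|S_n-\mathrm I_d\| .$$
Take for $s$ a maximizer of $|g_r|$. By (A.3) and Markov's inequality, our event contains an outcome at which $|F_r(s)-g_r(s)|$ is below a small sequence. Thus
$$\sup_{|s|\le1}|g_r(s)|\quad\text{is small for each }r\ge2. \tag{A.4}$$

*Step 4: the errors are almost bounded.* Let $c>0$ be such that $\sup|g_2|=O(M^{-c})$. For an integer $l\ge1$, the function $\sin^{2l}(y/2)$ is a linear combination of $\cos(jy)$, $0\le j\le l$. So, for $|s|\le1/l$,
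$$\frac1N\sum_{i\le N}\mathbb E\sin^{2l}(s\rho_i/2)\le C_l(s^{2l}+M^{-c}).$$
Averaging over $0\le s\le1/x$, where $x\ge l$, gives
$$\frac1N\sum_{i\le N}\mathbb P(|\rho_i|\ge x)\le C_l(x^{-2l}+M^{-c}).$$
Now $\rho_i$ is the sum of $\sqrt{q_i}\,\xi_i$ and an independent centred variable of variance at most one. By Chebyshev's inequality,
$$\mathbb P(|\rho_i|\ge x)\ge\tfrac34\,\mathbb P\big(\sqrt{q_N}\,|\xi_1|\ge x+2\big).$$
Given $\theta>0$, take $x=M^{\theta/2}$ and $l\ge c/\theta$. In view of (A.1), we obtain $\mathbb P(|\xi_1|\ge M^\theta)\le M^{-c/2}$ for large $n$. The exponent $c/2$ does not depend on $\theta$, so the same bound holds for some sequence $\theta_n\to0$.

Let $\tilde\xi_j$ be the standardized version of $\xi_j\mathbf 1\{|\xi_j|<M^{\theta_n}\}$. By Hölder's inequality and the moment bound, $\mathbb E(\xi_1-\tilde\xi_1)^2$ is small. Also $|\tilde\xi_j|\le M^{o(1)}$. Define $\tilde\rho_i$ and $\tilde g_r$ from the $\tilde\xi_j$. Since $\mathbb E(\rho_i-\tilde\rho_i)^2=\mathbb E(\xi_1-\tilde\xi_1)^2$, statement (A.4) holds for $\tilde g_r$ as well.

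*Step 5: the cumulants.* Let $\tilde\kappa_l$ be the cumulants of $\tilde\xi_1$. Those of $\tilde\rho_i$ are $\tilde\kappa_l\omega_{l,i}$, so each moment of $\tilde\rho_i$ is at most $M^{o(1)}$, uniformly in $i$. A finite difference of order $r$ and step $t\le1/r$ shows that
$$|\tilde g_r^{(r)}(0)|\le C\big(t^{-r}\sup|\tilde g_r|+t\sup|\tilde g_r^{(r+1)}|\big).$$
Take $t=M^{-c'}$ with $c'>0$ sufficiently small. We find that
$$\frac1N\sum_{i\le N}\omega_{r,i}\big(\mathbb E\tilde\rho_i^{\,r}-\mathbb EZ^r\big)\quad\text{is small.}$$
For $r\ge3$, the difference of moments equals $\tilde\kappa_r\omega_{r,i}$ plus a sum of products of cumulants. Each product contains a factor $\tilde\kappa_l\omega_{l,i}$ with $3\le l<r$, and its other factors are at most $M^{o(1)}$. Multiply the last display by $\tilde\kappa_r$. Induction on $r$ and the Cauchy–Schwarz inequality then show that
$$\frac1N\sum_{i\le N}\tilde\kappa_r^2\,\omega_{r,i}^2\quad\text{is small for each }r\ge3 .$$

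For even $r$, we have $\omega_{r,i}\ge c_{ii}^r\ge q_N^{r/2}$. By (A.1), $\tilde\kappa_r\to0$ for each even $r\ge4$. All moments of $\tilde\xi_1-\tilde\xi_2$ therefore converge to those of $\mathrm N(0,2)$. Hence $v^\top(\varepsilon_1-\varepsilon_2)$ is normal under $P$. By Cramér's theorem, so is $v^\top\varepsilon_1$, which is a contradiction. ∎

### A.2 Proof of Theorem 4.5

Call a law *smooth* if it has a density $g=\chi^{4k+2}$ with $\chi\in C_c^\infty(\mathbb R^d)$. For $s\le2k+1$, the derivative $\nabla^sg$ then vanishes where $g$ does, and $\|\nabla^sg\|^2/g$ is bounded. The smooth laws are dense in total variation among the laws with a density.

Both $P$ and $P'$ have densities bounded away from zero on a common ball. So there are a smooth law $G$ and $\theta\in(0,1)$ with
$$P=\theta G+(1-\theta)P_1,\qquad P'=\theta G+(1-\theta)P_1',$$
where the laws $P_1$ and $P_1'$ have the same moments up to order $2k$.

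Fix $\rho_0>0$, let $\rho<\rho_0$, and put $J=\{j:q_j\ge\rho_0\}$. Then $|J|\le K\rho_0^{-k}$. Choose a smooth law $G_0$ with $d_{\rm TV}(P,G_0)\le\rho_0^{k+1}$. Giving the errors with $j\in J$ the law $G_0$ changes each of $\mu_n$ and $\mu_n^\rho$ by at most $K\rho_0$. For $j\notin J$, let $\iota_j$ be independent Bernoulli variables with mean $\theta$, which indicate that $\varepsilon_j$ is drawn from $G$. For $j\in J$, put $\iota_j=1$.

*Step 1: the smooth errors act in all directions.* We have
$$\Gamma:=\sum_j\iota_ju_ju_j^\top\ \ge\ \theta\mathrm I_m+D,\qquad D=\sum_{j\notin J}(\iota_j-\theta)u_ju_j^\top .$$
For symmetric matrices $A_j$ and independent random signs, the noncommutative Khintchine inequality [6] states that
$$\mathbb E\operatorname{tr}\Big(\sum_j\pm A_j\Big)^{2k}\le(2k-1)!!\,\operatorname{tr}\Big(\sum_jA_j^2\Big)^k .$$
After symmetrization, it yields
$$\mathbb E\operatorname{tr}D^{2k}\le C\operatorname{tr}\Big(\sum_{j\notin J}q_ju_ju_j^\top\Big)^k\le C\sum_{j\notin J}q_j^{k+1}\le CK\rho_0 .$$
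For the second inequality, apply Jensen's inequality to each unit eigenvector $x$, with the probability weights $(x^\top u_j)^2$, and sum over an eigenbasis. Hence $\Gamma\ge(\theta/2)\mathrm I_m$ outside an event of probability at most $C_1\rho_0$, where $C_1$ depends only on $k$, $K$ and $\theta$.

*Step 2: smoothing.* Condition on indicators for which $\Gamma\ge(\theta/2)\mathrm I_m$. For measurable $0\le h\le1$, put
$$\tilde h(x)=\mathbb Eh\Big(x+\sum_{\iota_j=1}u_j\varepsilon_j^\top\Big).$$
Each $y\in\mathbb R^{m\times d}$ can be written as $y=\sum_{\iota_j=1}u_jy_j^\top$ with $y_j=y^\top\Gamma^{-1}u_j$, and
$$\sum_{\iota_j=1}\|y_j\|^2=\operatorname{tr}(y^\top\Gamma^{-1}y)\le2\|y\|^2/\theta .$$
Shifting $x$ by $y$ thus amounts to shifting the smooth densities $g_j$ of these errors by $y_j$. It follows that $\tilde h$ is smooth, and that
$$|\partial_y^l\tilde h(x)|\le\mathbb E\Big|\sum_{\mathbf j}\prod_{\iota_j=1}\frac{\partial_{y_j}^{s_j(\mathbf j)}g_j}{g_j}(\varepsilon_j)\Big|,\qquad l\le2k+1,$$
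where $\mathbf j$ runs through the $l$-tuples of indices with $\iota_j=1$. A factor with $s\ge1$ derivatives is centred and has second moment at most $C\|y_j\|^{2s}$. Lemma 2.2, with $x_{\mathbf j}=\prod_i\|y_{j_i}\|$, gives
$$|\partial_y^l\tilde h(x)|\le C_2\|y\|^l,\qquad l\le2k+1 .$$
The constant $C_2$ depends on $\rho_0$ through $G_0$, but not on the design.

*Step 3: replacement.* For the indices with $\iota_j=0$ and $q_j<\rho$, replace $P_1$ by $P_1'$, one index at a time. The Taylor polynomial of $\tilde h$ of degree $2k$ contributes nothing. The total change in the expectation is therefore at most
$$2C_2\sum_{q_j<\rho}q_j^k\int\|x\|^{2k}\min(1,\sqrt\rho\,\|x\|)\,(P_1+P_1')(dx).$$
The sum is at most $K$, and the integral tends to zero as $\rho\to0$. So the upper limit of the supremum of $d_{\rm TV}(\mu_n,\mu_n^\rho)$ over the designs is at most $(2K+C_1)\rho_0$. Since $\rho_0$ is arbitrary, the theorem follows. ∎

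### A.3 Proof of Theorem 4.6

By (2.1), $\lambda_k$ is bounded, $\lambda_{k+1}\to0$, and $\nu_r\to0$ for $r>k$. For each $\rho$, we have $\mu_n^\rho=\mu_n'$ for large $n$. Theorem 4.5 gives $d_{\rm TV}(\mu_n,\mu_n')\to0$, so we may work with $\mu_n'$.

*Step 1: products of Hermite polynomials.* Let $f$ be a linear combination of $\pi_3,\dots,\pi_k$ with bounded coefficients, and put $\sigma^2=\mathbb Ef^*(Z)^2$. The product formula for Hermite polynomials reads
$$f^*\,(f^l)^*=\sum_{s\ge0}\frac1{s!}\big\langle\nabla^sf,\nabla^s(f^l)\big\rangle^* .$$
Expand the right side by Leibniz's rule. The term with $s=0$ is $(f^{l+1})^*$. The terms in which a tensor $\mathcal K_r$ from $f$ is fully contracted with a single copy of $\mathcal K_r$ from $f^l$ add up to $l\sigma^2(f^{l-1})^*$.

Every other term contains a contraction of two tensors in which one of them uses some, but not all, of its indices. The norms $\|\mathcal K_r\|$ are bounded, so by (2.2) the coefficient tensor of such a term has norm $O(\bar q^{1/2})$. Thus
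$$f^*(f^l)^*=(f^{l+1})^*+l\sigma^2(f^{l-1})^*+o(1)$$
in $L^2(\gamma_n)$. By hypercontractivity, this holds for the moments of every order. It is the recursion of the Hermite polynomials, and induction gives
$$(f^l)^*=\mathrm{He}_l(f^*;\sigma^2)+o(1) \tag{A.5}$$
in the same sense, uniformly over bounded coefficients.

Since $(f^l)^*$ is centred for $l\ge1$, the moments of $f^*$ are asymptotically those of $\mathrm N(0,\sigma^2)$. This proves the first assertion. It also gives $\mathbb E(f^l)^*(Z)^2=l!\,\sigma^{2l}+o(1)$.

Now let $f_1,\dots,f_l$ be such combinations, with a common bound on their coefficients. We use the polarization identity
$$f_1\cdots f_l=\frac1{l!}\,\mathbb E\Big[s_1\cdots s_l\Big(\sum_is_if_i\Big)^l\Big],$$
where the $s_i$ are independent random signs. Together with $l^l\le e^ll!$, it yields
$$\|(f_1\cdots f_l)^*\|_{L^2(\gamma_n)}\le C^l\sqrt{l!}+o(1), \tag{A.6}$$
with $C$ independent of $l$.

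*Step 2: interpolation.* For $0\le s\le1$, put
$$V_s=sV+\sqrt{(1-s^2)(1-\eta)}\,Z,\qquad f_s=\sum_{r=3}^k(1-s^r)\pi_r,\qquad \dot f_s=\frac{\partial f_s}{\partial s}.$$
Let $g$ be a function such that, for each $l$, $\sup_x\|\nabla^lg(x)\|$ is bounded in $n$. Gaussian integration by parts and Lemma 4.3, with $L=2k+2$, give
$$\frac d{ds}\mathbb Eg(V_s)=\mathbb E\big[\langle V,\nabla g(V_s)\rangle-s(1-\eta)\operatorname{tr}\nabla^2g(V_s)\big]=-\mathbb E\big[\dot f_s(\nabla)g(V_s)\big]+o(1), \tag{A.7}$$
uniformly in $0<s<1$. Here we used that $\lambda_{k+1}\to0$ and that the cumulant tensors of $V$ of order above $k$ tend to zero.

Let $|h|\le1$, and let $\bar h$ be as in Lemma 4.2. By that lemma, (A.7) applies to $g=f_s^l(\nabla)\bar h$, uniformly in $h$. For a fixed integer $L$, put
$$F(s)=\sum_{l=0}^L\frac1{l!}\,\mathbb E\big[f_s^l(\nabla)\bar h(V_s)\big].$$
Then
$$F(1)=\int h\,d\mu_n',\qquad F(0)=\int h\sum_{l=0}^L\frac{(\pi^l)^*}{l!}\,d\gamma_n .$$
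By (A.7), the derivative telescopes:
$$F'(s)=-\frac1{L!}\,\mathbb E\big[(\dot f_sf_s^L)(\nabla)\bar h(V_s)\big]+o(1).$$
For any polynomial $f$, we have $f(\nabla)\bar h(x)=\mathbb E[h(x+\sqrt\eta Z)\tilde f^*(Z)]$, where $\tilde f(x)=f(x/\sqrt\eta)$. Hence (A.6) gives
$$|F'(s)|\le\frac{C^{L+1}\sqrt{(L+1)!}}{L!}+o(1).$$
Integrate over $s$, take the supremum over $h$, and use (A.5). This yields
$$\lim_{L\to\infty}\limsup_{n\to\infty}\int\Big|\frac{d\mu_n'}{d\gamma_n}-\sum_{l=0}^L\frac{\mathrm{He}_l(\pi^*;\tau^2)}{l!}\Big|\,d\gamma_n=0 .$$
The sequence $\pi^*$ is tight, and $\sum_l\mathrm{He}_l(x;\tau^2)/l!$ converges locally uniformly to $\exp(x-\tau^2/2)$. The second assertion follows. ∎
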